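\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\bt}{\mathbf t}
\newcommand{\U}{\mathcal U}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

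\title{Measuring roughness without a clock:\\ a phase transition at $H=1/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of the Hurst exponent $H$ from $n$ successive values of a fractional Brownian motion when the sampling times are unknown. We assume only that a fixed fraction of the pairs of adjacent gaps have comparable lengths. On a compact parameter interval $J\subset(0,3/4)$, we show that the minimax rate is $n^{-1/2}$ if $\min J\ge1/4$, and is slower by at least a power of $n$ otherwise. The transition reflects an exact dichotomy. For $H\ge1/4$ there is a nonzero bounded function of the ratio of two increments whose mean vanishes for every choice of three sampling times. For $H<1/4$ there is none. We prove both statements by Schwarz reflection in the curve $|z|^{1/H}+|1-z|^{1/H}=1$. For fractional Brownian motion in lognormal multifractal time, whatever the intermittency, we obtain the rate $n^{-1/2}$ when $1/4\le H<3/4$, and the same rate up to logarithms when $H<1/4$.
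\end{abstract}
\par\smallskip\noindent\textbf{MSC2020:} Primary 62M09, 60G22; Secondary 62C20, 62G20, 31A05.
{\small\tableofcontents}

\section{Measuring roughness when sampling times are unknown}

The $p$-variation of a path does not change under a reparametrization of time. One may therefore hope to measure roughness from the ordered list of sampled values alone. The question arises when time stamps are missing or unreliable. It also arises when a signal is recorded on a regular grid but evolves according to a hidden internal clock, such as trading time. In both cases each observation brings a new unknown, the time elapsed since the previous one. We ask how much accuracy this costs for fractional Brownian motion (fBM).

\paragraph{Roughness along a known partition.}
On a uniform grid, the Hurst exponent of fBM with unknown amplitude can be estimated at the rate $n^{-1/2}$ \cite{IL97,Coe01}, which is optimal \cite{BF18}. Irregular but observed times are treated in \cite{Beg05,BB10}. Cont and Das \cite{CD24,CD26} estimate roughness by finding the order at which power sums on two scales agree. They prove a pathwise logarithmic error bound along balanced partitions. For fBM on a dyadic grid they obtain $n^{-\min(H,1-H)/2}$, up to a logarithm. Their hypotheses require the critical variation to be spread evenly in time, and they point out that multifractal paths are not covered. Their idea of solving for the order is our starting point: at the critical order, the two power sums have the same mean whatever the sampling times are.

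\paragraph{Multifractal time.}
In the model of Mandelbrot, Fisher and Calvet \cite{MFC97}, fBM is composed with an independent singular clock, and $H$ is estimated from the zero of the empirical scaling function \cite{CF02}. Power sums are then governed by the few intervals on which the clock runs fastest. For cascades and related multifractal walks, the known limit theorems for such estimators \cite{OW00,LS14} restrict the intermittency, and their rates are slower than $n^{-1/2}$.

\paragraph{Increment ratios and level crossings.}
Bardet and Surgailis \cite{BS11} average a bounded function of the ratio of adjacent increments. This removes a local amplitude, but the mean of their statistic depends on the ratio of the adjacent gaps. Functionals built on level crossings or on the tree of the path \cite{Pic08,DLMP23} are invariant under time changes, but are defined from the continuous path.

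\paragraph{Incidental parameters.}
Unknown gaps are incidental parameters in the sense of Neyman and Scott \cite{NS48}. It is well understood that parametric rates in such problems are tied to the existence of moment conditions free of the nuisance parameters \cite{Cha10,Bon12}, and the use of complex analysis to study these conditions goes back to Linnik \cite{Lin68}. We also use the identification of Cauchy laws with harmonic measures (see \cite{McC96}) and the study of level curves of harmonic functions by reflection \cite{FNS66}.

\subsection{Contributions}
Our main result, Theorem~\ref{thm:main}, determines for which $H<3/4$ the parametric rate survives the loss of the sampling times, over partitions that need not be balanced.

For $H\ge1/4$ we construct a bounded, scale-invariant estimating function that is exactly unbiased for every partition (Theorem~\ref{thm:score}). It gives a finite-sample error bound of order $n^{-1/2}$ for $1/4\le H<3/4$, the same order as on a known uniform grid (Theorem~\ref{thm:upper}).

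For $H<1/4$ we prove that no such function exists (Theorem~\ref{thm:complete}). A quantitative form of this statement shows that every estimator, whether or not it is based on ratios, loses a power of $n$. The loss is at most logarithmic when comparable gaps occur in long runs (Theorem~\ref{thm:runs}). These results apply to fBM in multifractal time, with estimators that use no information on the clock (Corollary~\ref{cor:random}).

\subsection{Outline}
Section~\ref{sec:setup} states the main result and collects two Gaussian lemmas. Section~\ref{sec:estimator} constructs the estimator and bounds its error. Section~\ref{sec:complete} proves completeness below $1/4$, and Section~\ref{sec:lower} deduces the lower bounds. Section~\ref{sec:approx} introduces approximate estimating functions. Section~\ref{sec:multifractal} treats random clocks.

\section{Increment ratios along an unknown partition}\label{sec:setup}

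\subsection{Observations and minimax risk}
Let $B^H$ be standard fBM, so that $\E(B^H_t-B^H_s)^2=|t-s|^{2H}$. We observe
\[
X_i=B^H(t_i),\qquad \bt=\{0=t_0<t_1<\dots<t_{n+1}\},
\]
where $\bt$ is deterministic and unknown. By self-similarity, leaving $t_{n+1}$ free is the same as fixing the horizon and leaving the amplitude free. Put $\tau_i=t_i-t_{i-1}$, $\Delta_i=X_i-X_{i-1}$ and, for $1\le i\le n$,
\[
R_i=\frac{\Delta_i}{\Delta_i+\Delta_{i+1}},\qquad s_i=\frac{\tau_i}{\tau_i+\tau_{i+1}}.
\]
The letters $c,C$ denote positive constants that may change from line to line.

\begin{definition}[Comparable gaps]
For $K>1$ let $\Lambda_K=[\frac1{1+K},\frac K{1+K}]$ and
\[
N_K(\bt)=\#\{i\le n:K^{-1}\le\tau_{i+1}/\tau_i\le K\}=\#\{i\le n:s_i\in\Lambda_K\}.
\]
For $J=[h_-,h_+]\subset(0,1)$ with $h_-<h_+$, and $\kappa>0$, the minimax risk is
\[
\mathcal R_n(J,K,\kappa)=\inf_{\widehat H}\ \sup_{H\in J}\ \sup_{\bt:\,N_K(\bt)\ge\kappa n}\E|\widehat H-H|,
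\]
where the infimum is over all measurable functions of $(X_0,\dots,X_{n+1})$.
\end{definition}

Comparable pairs may have entirely different sizes, and the other gaps are unrestricted. Some condition on $\bt$ is necessary; see Remark~\ref{rem:necessary}.

\begin{theorem}[Phase transition]\label{thm:main}
Let $J=[h_-,h_+]\subset(0,3/4)$, $K>1$ and $0<\kappa\le1/2$.
\begin{enumerate}
\item If $h_-\ge1/4$, then for all $n\ge1$,
\[
c\,n^{-1/2}\le\mathcal R_n(J,K,\kappa)\le C\,n^{-1/2}.
\]
The upper bound is attained by an estimator that does not depend on $K$ or $\kappa$.
\item If $h_-<1/4$, there is $\varepsilon>0$ such that for all $n\ge1$,
\[
\mathcal R_n(J,K,\kappa)\ge c\,n^{-1/2+\varepsilon}.
\]
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:lower}.

\subsection{The law of an increment ratio}
Let $\C_+$ and $\C_-$ be the open upper and lower half-planes. For $z\in\C_+$ write
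\[
P_z(x)=\frac{\Im z}{\pi|x-z|^2},\qquad P\psi(z)=\int_\R\psi(x)P_z(x)\,\dd x.
\]
Let $\mu$ be the standard Cauchy law and $p_z(x)=\pi(1+x^2)P_z(x)$ the density of $P_z$ with respect to $\mu$. For $z$ in a compact subset of $\C_+$, the function $p_z(x)$ is bounded above, bounded away from zero, and Lipschitz in $z$, uniformly in $x$.

For $H,s\in(0,1)$, let $z_H(s)$ be the unique point of $\C_+$ with
\[
|z_H(s)|=s^H,\qquad|1-z_H(s)|=(1-s)^H.
\]
It exists because $s^H+(1-s)^H>1$, and it is real-analytic in $(H,s)$.

\begin{lemma}\label{lem:cauchy}
The ratios $B^H_s/B^H_1$ and $(B^H_1-B^H_{1-s})/B^H_1$ have density $P_{z_H(s)}$. In particular $\E\psi(R_i)=P\psi(z_H(s_i))$ for every $\psi\in L^1(\mu)$.
\end{lemma}

\begin{proof}
Write $z_H(s)=x+iy$. Then $2x=1+s^{2H}-(1-s)^{2H}=2\E B^H_sB^H_1$ and $x^2+y^2=\E(B^H_s)^2$. Hence $B^H_s=xB^H_1+yZ$, with $Z$ standard normal and independent of $B^H_1$, and $Z/B^H_1$ has law $\mu$. The same computation applies to $B^H_1-B^H_{1-s}$. The last assertion follows from self-similarity and stationarity of increments.
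\end{proof}

For a trial value $h\in(0,1)$ put $\Phi_h(z)=|z|^{1/h}+|1-z|^{1/h}$. The set
\[
\Gamma_h=\{z\in\C_+:\Phi_h(z)=1\}=\{z_h(s):0<s<1\}
\]
is a regular analytic arc joining $0$ to $1$. It divides $\C_+$ into the two simply connected domains $D_h^+=\{\Phi_h<1\}$ and $D_h^-=\{\Phi_h>1\}$. Since
\begin{equation}\label{eq:Phi}
\Phi_h(z_H(s))=s^{H/h}+(1-s)^{H/h},
\end{equation}
the arc $\Gamma_H$ lies in $D^+_h$ if $H>h$ and in $D_h^-$ if $H<h$. Thus $H$ selects a curve, and the unknown times select points on it. An unbiased estimating function corresponds to a harmonic function vanishing on that curve.

We complexify the equation of $\Gamma_h$ as follows. With $m=1/(2h)$, define on $\C_+\times\C_-$
\begin{equation}\label{eq:F}
F(z,w)=a+b-1,\qquad a=z^mw^m,\quad b=(1-z)^m(1-w)^m.
\end{equation}
Powers are principal, and $F$ is extended by continuity to the closed half-planes. We have $F(z,\bar z)=\Phi_h(z)-1$ and
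\begin{equation}\label{eq:symmetry}
\overline{F(z,w)}=F(\bar w,\bar z)=F(1-\bar z,1-\bar w).
\end{equation}
Moreover, locally uniformly in $(m,z)$,
\begin{equation}\label{eq:leading}
w^{-m}F(z,w)\longrightarrow z^m+e^{i\pi m}(1-z)^m\qquad(w\to\infty).
\end{equation}

\subsection{A variance bound valid for every partition}
Put $\bar H=\max(H,1/2)$ and
\[
v_n(H)^2=n\sum_{0\le l\le\log_2n}2^{l(4\bar H-3)}.
\]
Then $v_n(H)\le C\sqrt n$ uniformly for $H$ in a compact subset of $(0,3/4)$.

\begin{lemma}\label{lem:variance}
Let $H\in J$ and $G_i=g_i(\Delta_i,\Delta_{i+1})$, where $g_i(-x,-y)=g_i(x,y)$ and $\E G_i^2\le1$. For every partition,
\[
\Var\Big(\sum_{i=1}^nG_i\Big)\le C\,v_n(H)^2,
\]
where $C$ depends only on $J$.
\end{lemma}

\begin{proof}
Let $\rho_{ij}$ be the correlation of $\Delta_i$ and $\Delta_j$. For adjacent increments,
\begin{equation}\label{eq:adjacent}
\rho_{i,i+1}=\frac{1-s_i^{2H}-(1-s_i)^{2H}}{2s_i^H(1-s_i)^H}.
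\end{equation}
This is continuous in $(s_i,H)$, has modulus less than one, and tends to zero as $s_i\to0$ or $1$, uniformly on $J$. It is therefore bounded away from $\pm1$.

Transform each pair $(\Delta_i,\Delta_{i+1})$ linearly into a standard Gaussian vector. The cross-covariance of the $i$th and $j$th vectors then has operator norm
\[
r_{ij}\le C\max\{|\rho_{kl}|:k\in\{i,i+1\},\ l\in\{j,j+1\}\},\qquad r_{ij}\le1.
\]
The chaos components of order $q$ of $G_i$ and $G_j$ have correlation at most $r_{ij}^q$ in modulus, and even functions have no component of order one. Hence $|\Cov(G_i,G_j)|\le r_{ij}^2$; cf.\ \cite[Lemma~1]{Arc94}. It remains to bound $\sum_{i,j}\rho_{ij}^2$.

By symmetry it suffices to fix $i$ and sum over the intervals of length at least $\tau_i$ on one side of $[t_{i-1},t_i]$, say the right. Translate and rescale so that this interval is $[-1,0]$, and call the others $I_1,I_2,\dots$ from left to right. Then $I_k\subset[k-1,\infty)$. For $k\ge2$ put $q_k=\int_{I_k}x^{-2}\dd x\le1$. The covariance of increments over disjoint intervals is the double integral of $H(2H-1)|x-y|^{2H-2}$. By H\"older's inequality, the correlation with $I_k$ has modulus at most
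\[
|I_k|^{-H}\int_{I_k}x^{2H-2}\,\dd x\le q_k^{1-H}\le q_k^{1-\bar H}.
\]
Since $\sum_{k>N}q_k\le1/N$ and $2-2\bar H\le1$, concavity gives
\[
\sum_{N<k\le2N}q_k^{2-2\bar H}\le N(N^{-2})^{2-2\bar H}=N^{4\bar H-3}.
\]
Sum over $N=2^l\le n$, bound the terms for $I_1$ and for $j=i$ by one, and sum over $i$.
\end{proof}

\section{An exact estimating equation for \texorpdfstring{$H\ge1/4$}{H at least 1/4}}\label{sec:estimator}

\subsection{Definition}
We use statistics $T(h)$ that tend to be positive for $h<H$ and negative for $h>H$. The following rule locates the change of sign without requiring continuity or monotonicity in $h$.

\begin{definition}[Roughness estimator]\label{def:estimator}
Let $h_j=h_-+j|J|/n$ for $1\le j\le n$. The estimator associated with $(T(h))_{h\in J}$ is
\[
\widehat H=h_-+\frac{|J|}n\,\#\{j:T(h_j)>0\}.
\]
\end{definition}

\begin{lemma}\label{lem:root}
Let $H\in J$ and $A,V>0$. Suppose that for every $h\in J\setminus\{H\}$,
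\[
\sgn(H-h)\,\E T(h)\ge A|H-h|-V,\qquad\Var T(h)\le V^2.
\]
Then $\E|\widehat H-H|\le8V/A+3/n$.
\end{lemma}

\begin{proof}
Call $j$ wrong if exactly one of the inequalities $T(h_j)>0$ and $h_j<H$ holds. Then $|\widehat H-H|\le(|J|/n)(1+\#\{j\text{ wrong}\})$. By Chebyshev's inequality, $j$ is wrong with probability at most $\min\{1,4V^2A^{-2}(H-h_j)^{-2}\}$. This function of $h_j$ is unimodal and has integral $8V/A$. Comparing the sum with the integral gives the result.
\end{proof}

\begin{example}[Critical power sums on balanced partitions]\label{ex:balanced}
Let $J\subset(0,3/4)$ and suppose $\max_i\tau_i\le K\min_i\tau_i$. In the spirit of \cite{CD26}, take
\[
T(h)=\sum_{i=1}^n\big(|\Delta_i+\Delta_{i+1}|^{1/h}-|\Delta_i|^{1/h}-|\Delta_{i+1}|^{1/h}\big).
\]
The estimator is scale-invariant, so we may assume $1\le\tau_i\le K$. The $i$th term has bounded second moment, and its mean is
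\[
\E|B^H_1|^{1/h}\,(\tau_i+\tau_{i+1})^{H/h}\big(1-s_i^{H/h}-(1-s_i)^{H/h}\big).
\]
Lemmas~\ref{lem:variance} and~\ref{lem:root}, with $A=cn$ and $V=C\sqrt n$, give $\E|\widehat H-H|\le Cn^{-1/2}$.
\end{example}

At $h=H$ the $i$th term of this sum has the size of $\tau_i+\tau_{i+1}$. Without balance, a single long gap can outweigh all the others. We therefore need an estimating function that is both unbiased and scale-invariant.

\subsection{Construction by reflection}
Set $(N_h,W_h)=(D_h^-,D_h^+)$ if $h\le1/2$, and $(N_h,W_h)=(D_h^+,D_h^-)$ if $h>1/2$. We show that reflection in $\Gamma_h$ is defined on the whole of $N_h$.

\begin{lemma}\label{lem:reflection}
Let $1/4\le h<1$ and $z\in N_h\cup\Gamma_h$. Then $F(z,\cdot)$ has exactly one zero in $\C_-$, counted with multiplicity.
\end{lemma}

\begin{proof}
Here $1/2<m\le2$. Let $\alpha,\beta,\gamma$ be the angles at $0,1,z$ of the triangle with these vertices, so that $\arg z=\alpha$ and $\arg(1-z)=-\beta$. We have
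\begin{equation}\label{eq:angle}
0<m\gamma<\pi.
\end{equation}
This is clear for $m\le1$. For $m>1$, the inequality $|z|^{2m}+|1-z|^{2m}\ge1$ implies $|z|^2+|1-z|^2>1$, so $\gamma<\pi/2$.

We first exclude zeros on the boundary. The two terms of the limit in \eqref{eq:leading} have arguments differing by $m\gamma$, so that limit is nonzero.

If $w\le0$, then $a$ and $b$ lie in the closed sector of arguments $[-m(\beta+\gamma),-m\beta]\subset(-2\pi,0)$. This sector is convex by \eqref{eq:angle} and does not contain $1$, so $a+b\ne1$. If $w\ge1$, the same argument applies to $[m\alpha,m(\alpha+\gamma)]\subset(0,2\pi)$.

Let $0<w<1$. If $m<1$, then $\Phi_h(z)\le1$ and $2m>1$, so by the Cauchy--Schwarz inequality
\[
|a|+|b|\le\Phi_h(z)^{1/2}\big(w^{2m}+(1-w)^{2m}\big)^{1/2}<1.
\]
If $m\ge1$, suppose that $a+b=1$. The arguments of $a$ and $b$ are $m\alpha$ and $-m\beta$. If $m(\alpha+\beta)\ge\pi$, both numbers lie in the convex sector of arguments $[m\alpha,2\pi-m\beta]$, which does not contain $1$. So $m(\alpha+\beta)<\pi$, and the triangle $0,1,a$ has angles $m\alpha$ at $0$ and $m\beta$ at $1$. The sine rule in the two triangles gives
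\[
w^m=\frac{|a|}{|z|^m}=\frac{k(\beta)}{k(\alpha+\beta)},\qquad k(x)=\frac{\sin mx}{(\sin x)^m}.
\]
On $(0,\pi/m)$ we have $k'/k=m(\cot mx-\cot x)\le0$. Thus $w\ge1$, a contradiction.

By the argument principle, the number of zeros in $\C_-$ is locally constant on the set of pairs $(h,z)$ under consideration. This set is connected, since each $N_h\cup\Gamma_h$ is connected and contains the point $z_h(1/2)$, which is continuous in $h$. At $h=1/2$ we have $F(z,w)=(2z-1)w-z$, whose only zero is $\frac12+\frac1{2(2z-1)}\in\C_-$.
\end{proof}

\begin{theorem}[Exact estimating function]\label{thm:score}
For every $h\in[1/4,1)$ there is a Borel function $\psi_h:\R\to[-1,1]$ such that
\begin{equation}\label{eq:sign}
\sgn\E\,\psi_h(B^H_s/B^H_1)=\sgn(H-h)\qquad\text{for all }H,s\in(0,1).
\end{equation}
For every compact $J\subset[1/4,1)$ and $K>1$ there is $c>0$ such that
\begin{equation}\label{eq:signal}
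|\E\,\psi_h(B^H_s/B^H_1)|\ge c|H-h|\qquad\text{for all }h,H\in J,\ s\in\Lambda_K.
\end{equation}
\end{theorem}

\begin{proof}
For $z\in N_h\cup\Gamma_h$, let $S(z)\in\C_+$ be the conjugate of the zero given by Lemma~\ref{lem:reflection}. By the implicit function theorem, $S$ is antiholomorphic near $N_h\cup\Gamma_h$. By uniqueness it fixes $\Gamma_h$ pointwise. Near $\Gamma_h$ it is therefore the Schwarz reflection, which exchanges the two sides.

Suppose that $z\in N_h$ and $\zeta=S(z)\in\Gamma_h$. Then $F(\zeta,\bar z)=0$ by \eqref{eq:symmetry}, and uniqueness at $\zeta$ gives $z=\zeta$, which is impossible. The connected set $S(N_h)$ thus avoids $\Gamma_h$, so $S(N_h)\subset W_h$.

Let $\omega$ be the harmonic measure of $\partial W_h\cap\R$ in $W_h$. It takes values in $(0,1)$ and tends to zero on $\Gamma_h$. The function equal to $\omega$ on $W_h$, to $0$ on $\Gamma_h$ and to $-\omega\circ S$ on $N_h$ is harmonic in $\C_+$ by the reflection principle. Multiply it by $\pm1$ to make it positive on $D_h^+$, and call the result $u_h$. Since $|u_h|\le1$, we have $u_h=P\psi_h$ for a Borel function with $|\psi_h|\le1$. Lemma~\ref{lem:cauchy} and \eqref{eq:Phi} give \eqref{eq:sign}.

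If \eqref{eq:signal} fails, there are $(h_k,H_k,\sigma_k)\to(h,H,s)$ in $J^2\times\Lambda_K$ with $H_k\ne h_k$ and
\begin{equation}\label{eq:quotient}
\frac{u_{h_k}(z_{H_k}(\sigma_k))}{H_k-h_k}\longrightarrow0.
\end{equation}
Along a subsequence, $u_{h_k}$ and its derivatives converge locally uniformly to a harmonic function $u$ and its derivatives. We have $u\ge0$ on $D_h^+$ and $u\le0$ on $D_h^-$.

Each $W_{h_k}$ contains $D^+_{1/2}$ or $D^-_{1/2}$. By monotonicity of harmonic measure in the domain, $|u_{h_k}(\frac12+\frac i4)|+|u_{h_k}(\frac12+i)|\ge c$, so $u\not\equiv0$. By analyticity and the strong maximum principle, $u$ has no zero off $\Gamma_h$. Hence $H=h$.

Since $u_{h_k}(z_{h_k}(\sigma_k))=0$, the quotient in \eqref{eq:quotient} converges to $\nabla u(z_h(s))\cdot\partial_Hz_H(s)|_{H=h}$. By Hopf's lemma, the first vector is a nonzero normal to $\Gamma_h$. The second is transversal to $\Gamma_h$, because \eqref{eq:Phi} has a strictly negative derivative in $H$. The limit is therefore nonzero, a contradiction.
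\end{proof}

\begin{remark}[Form of the estimating function]
For $h=1/2$, the arc $\Gamma_h$ is a semicircle and $\psi_h(R_i)=\sgn(\Delta_i\Delta_{i+1})$. For $1/4\le h<1/2$, each monotone triple of observations contributes $1$, and each turning point contributes a value in $[-1,0]$ that depends on $R_i$. For $h>1/2$, turning points contribute $-1$ and monotone triples a value in $[0,1]$.
\end{remark}

\subsection{Error bound}
\begin{theorem}[Error bound for every partition]\label{thm:upper}
Let $J\subset[1/4,1)$, and let $\widehat H_n$ be the estimator associated with $T(h)=\sum_{i=1}^n\psi_h(R_i)$. For every $K>1$ there is $C=C(J,K)$ such that, for all $n$, all $\bt$ and all $H\in J$,
\[
\E|\widehat H_n-H|\le C\,\frac{v_n(H)}{N_K(\bt)}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:sign}, the mean of every term has the sign of $H-h$. By \eqref{eq:signal}, at least $N_K(\bt)$ of these means have modulus at least $c|H-h|$. Each term is a bounded even function of $(\Delta_i,\Delta_{i+1})$, so Lemma~\ref{lem:variance} applies. Use Lemma~\ref{lem:root} with $A=cN_K(\bt)$ and $V=Cv_n(H)$, and note that $1/n\le v_n(H)/N_K(\bt)$.
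\end{proof}

When $N_K(\bt)\ge\kappa n$, the bound is of order $n^{-1/2}$ for $H<3/4$, of order $(n^{-1}\log n)^{1/2}$ for $H=3/4$, and of order $n^{2H-2}$ for $H>3/4$.

\section{Completeness for \texorpdfstring{$H<1/4$}{H below 1/4}}\label{sec:complete}
Throughout this section $h<1/4$, so that $m>2$. Reflection in $\Gamma_h$ now has further branches. We show that they carry the whole boundary of $\C_+$ into the interior. By the maximum principle, this leaves no room for a nonzero harmonic function vanishing on $\Gamma_h$.

\subsection{Reflection of the boundary}
On the zero set of $F$ in $\C_+\times\C_-$ we have
\[
\partial_zF=\frac{m(a-z)}{z(1-z)},\qquad\partial_wF=\frac{m(a-w)}{w(1-w)}.
\]
Since $z\ne w$, this set is a smooth complex curve. Let $\U$ be its connected component containing $\{(z,\bar z):z\in\Gamma_h\}$. It is a Riemann surface, closed in $\C_+\times\C_-$. No function $F(z,\cdot)$ vanishes identically, so the projection $(z,w)\mapsto z$ is nonconstant on $\U$, hence open. We write $z\sim\zeta$ when $(z,\bar\zeta)\in\U$.

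\begin{lemma}\label{lem:return}
There is a compact set $L_0\subset\C_+$ such that every $z\in\C_+\setminus L_0$ admits a chain $z\sim\zeta$ or $z\sim\zeta'\sim\zeta$ with $\zeta\in L_0$.
\end{lemma}

\begin{proof}
By compactness of $\R\cup\{\infty\}$, it suffices to find chains for all $z$ near a given boundary point $x$, ending in a compact set that depends on $x$. By \eqref{eq:symmetry}, $\U$ is invariant under $(z,w)\mapsto(1-\bar z,1-\bar w)$. We may thus assume $x\in[-\infty,1/2]$, where $-\infty$ stands for the point at infinity. Near that point we replace $F$ by $z^{-m}F$, which extends continuously with value $w^m+e^{-i\pi m}(1-w)^m$.

Call $x$ \emph{good} if $(x,w)$ is a limit of points of $\U$ for some $w\in\C_-$. In that case choose a closed disc $O\subset\C_-$ centred at $w$, and a connected neighbourhood $V$ of $x$ in $\C_+$, such that $F\ne0$ on $V\times\partial O$. The projection of $\U\cap(V\times O)$ is nonempty, open and closed in $V$, so it equals $V$. The required chains therefore exist near a good point, and good points form an open set.

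\smallskip\noindent\emph{Step 1: the point $0$ is good.}
For $s\in(0,1)$, the numbers $z_h(s)$ and $\overline{z_h(s)}$ are the roots of
\[
Q_s(Z)=Z^2-(1+\xi-\eta)Z+\xi,\qquad\xi=s^{2h},\quad\eta=(1-s)^{2h}.
\]
Continue $\xi$ and $\eta$ analytically along a path in $\C\setminus\{0,1\}$ on which $Q_s$ has no real root. The roots $z(s)\in\C_+$ and $w(s)\in\C_-$ continue analytically, and the identity $F(z(s),w(s))=0$ persists. Thus $(z(s),w(s))$ stays in $\U$.

First follow the circle $s=1-re^{i\varphi}$, $0\le\varphi\le2\pi$. We have $Q_s(1+Y)=Y^2+(1-\xi+\eta)Y+\eta$, so as $r\to0$ the roots of $Q_s$ are
\[
1\pm i\,r^he^{ih\varphi}(1+o(1)),
\]
uniformly in $\varphi$. For small $r$ they are not real, because $2\pi h<\pi/2$.

Next let $s$ decrease to $0$ along the real axis. Now $\xi>0$ and $\eta=e^{4\pi ih}(1-s)^{2h}\in\C_+$. For real $Z$ we have $\Im Q_s(Z)=Z\Im\eta$, and $Q_s(0)=\xi\ne0$, so there is no real root. The roots tend to $0$ and to $1-e^{4\pi ih}\in\C_-$. Hence $0$ is good.

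\smallskip\noindent\emph{Step 2: every $x\in[-\infty,0)$ is good, and so is every $x\in(0,1/2]$ unless $m$ is an odd integer.}
By openness and Step~1, it suffices to show that such an $x$ is good whenever it is a limit of good points $x_k$ lying between $0$ and $x$. Let $w_k\in\C_-$ be associated with $x_k$, so that $F(x_k,w_k)=0$. In the stated cases the coefficient in \eqref{eq:leading} is nonzero at $z=x$; at infinity, after our normalization, it equals $2$. So $(w_k)$ is bounded, and we may assume $w_k\to w$ with $F(x,w)=0$. We must show that $w$ is not real. Suppose it is.

\emph{Case 1: $m$ is not an integer.} Let $0<x<1$. If $w\in[0,1]$, then $0\le a+b<1$. Otherwise exactly one of $a,b$ is real. Let $-\infty<x<0$. If $w\le0$, then $a\ge0$ and $b>1$. If $w>0$, then $a$ is a positive multiple of $e^{i\pi m}$, and $b$ is either real or such a multiple. In all these cases $a+b\ne1$. At $x=-\infty$, the two terms of $w^m+e^{-i\pi m}(1-w)^m$ lie on a common ray if $w\notin(0,1)$, and exactly one of them is real otherwise. So $F(x,w)\ne0$, a contradiction.

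\emph{Case 2: $m$ is odd and $x<0$.} The polynomials $F(x_k,\cdot)$ are real, so $\bar w_k$ is also a zero and $w$ is a multiple zero of $F(x,\cdot)$. But
\[
x^{-m}\partial_wF=m\big(w^{m-1}+(1-1/x)^m(1-w)^{m-1}\big)>0
\]
on $\R$, also for $x=-\infty$. This is a contradiction.

\emph{Case 3: $m$ is even.} The polynomial $F(x,\cdot)$ has a positive second derivative on $\R$, so it has at most two real zeros, counted with multiplicity. For $x=-\infty$ it has none, so $x$ is finite. Each $F(x_k,\cdot)$ takes a negative value: at $0$ if $x>0$, and at $w$ if $x<x_k<0$. It therefore has two real zeros. Together with $w_k$ and $\bar w_k$, these give four real zeros of $F(x,\cdot)$ in the limit, a contradiction.

\smallskip\noindent\emph{Step 3: $m$ is odd and $0<x\le1/2$.}
For $0\le y\le1/2$ and $t\ge0$, the polynomial
\[
F(y,-t)=(1-y)^m(1+t)^m-y^mt^m-1
\]
has a positive derivative in $t$ and a negative derivative in $y$. It is nonpositive at $t=0$ and tends to infinity with $t$. Hence there is a function $w_0$, holomorphic near $[0,1/2]$ and real on the real axis, with $F(z,w_0(z))=0$, $w_0(0)=0$ and $w_0'<0$ on $[0,1/2]$.

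For small $r$, it maps the rectangle $\{-r<\Re z<\frac12+r,\ 0<\Im z<r\}$ into $\C_-$. Its graph over this rectangle is connected. By uniqueness in the implicit function theorem at $(0,0)$, the graph contains $(z,\bar z)$ for $z\in\Gamma_h$ near $0$. It is therefore contained in $\U$. For $z$ near $x$ we obtain $z\sim\overline{w_0(z)}$, and the latter point is near $w_0(x)<0$, which is good by Step~2. This gives a chain of length two.
\end{proof}

\subsection{Quantitative completeness}
\begin{theorem}[Completeness]\label{thm:complete}
Let $h<1/4$, let $\Lambda\subset(0,1)$ be a compact interval of positive length, and let $L\subset\C_+$ be compact. There are $C>0$ and $\vartheta\in(0,1)$ such that, for every real $\psi$ with $\|\psi\|_{L^1(\mu)}\le1$,
\begin{equation}\label{eq:stability}
\sup_L|P\psi|\le C\Big(\sup_{s\in\Lambda}\big|\E\,\psi(B^h_s/B^h_1)\big|\Big)^\vartheta.
\end{equation}
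In particular, if $\psi\in L^1(\mu)$ and $\E\,\psi(B^h_s/B^h_1)=0$ for all $s\in\Lambda$, then $\psi=0$ almost everywhere.
\end{theorem}

\begin{proof}
Let $u=P\psi$, and let $\epsilon$ be the supremum on the right of \eqref{eq:stability}. Fix $z_0\in z_h(\Lambda)$. Let $f$ be holomorphic in $\C_+$ with $\Im f=u$ and $\Re f(z_0)=0$, so that $|f(z_0)|\le\epsilon$. On each compact set, $u$ and hence $f$ are bounded independently of $\psi$. In particular $\epsilon\le C$.

Put $\varrho(z)=|z-z_0|/|z-\bar z_0|$, and choose $r_0<r<1$ with $L\cup L_0\subset\{\varrho<r_0\}$. By Lemma~\ref{lem:return}, each point of the circle $\{\varrho=r\}$ is joined to $\{\varrho<r_0\}$ by a chain of at most two links. Since the projection of $\U$ is open, nearby points admit nearby chains. By compactness of the circle, all links can be chosen in one compact set $\mathcal K\subset\U$.

The function $E(z,w)=f(z)-\overline{f(\bar w)}$ is holomorphic on $\U$. On the arc $\mathcal A=\{(z,\bar z):z\in z_h(\Lambda)\}$ it equals $2iu$, so $|E|\le2\epsilon$ there. Choose a smoothly bounded, relatively compact domain $\mathcal D\subset\U$ containing $\mathcal K\cup\mathcal A$. Then $|E|\le C$ on $\mathcal D$. The harmonic measure of $\mathcal A$ in $\mathcal D\setminus\mathcal A$, extended by one on $\mathcal A$, is at least some $\vartheta\in(0,1)$ on $\mathcal K$. The maximum principle for $\log|E|$ gives $|E|\le C\epsilon^\vartheta$ on $\mathcal K$.

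Let $M(t)=\max_{\varrho\le t}|f|$. Following the chains from the circle $\{\varrho=r\}$ gives
\[
M(r)\le M(r_0)+2C\epsilon^\vartheta.
\]
The Schwarz lemma applied to $f-f(z_0)$ gives
\[
M(r_0)\le\frac{r_0}r\,M(r)+2\epsilon.
\]
Thus $M(r)\le C\epsilon^\vartheta$, which proves \eqref{eq:stability}. If $\epsilon=0$, then $P\psi\equiv0$, and so $\psi=0$ almost everywhere.
\end{proof}

Together, Theorems~\ref{thm:score} and~\ref{thm:complete} show that the family of laws of $B^H_s/B^H_1$, $0<s<1$, is complete if and only if $H<1/4$.

\section{Minimax lower bounds}\label{sec:lower}
Fix $K>1$. Let $\mathcal P_H$ be the set of densities $\int p_{z_H(s)}\,\nu(\dd s)$, where $\nu$ ranges over the probability measures on $\Lambda_K$. It is a compact convex subset of $L^2(\mu)$. Let $d(H,H')$ be the distance between $\mathcal P_H$ and $\mathcal P_{H'}$. The next lemma says that below $1/4$, a small change of $H$ can be almost entirely offset by a change of the gaps. Its proof uses convex separation, as in the theory of linear functionals \cite{DL91}.

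\begin{lemma}\label{lem:mixtures}
Fix $H\in(0,1)$. For small $\delta>0$ we have $d(H,H+\delta)\le C\delta$. If $H<1/4$, there is $\vartheta\in(0,1)$ such that $d(H,H+\delta)\le C\delta^{1/(1-\vartheta)}$.
\end{lemma}

\begin{proof}
For the first bound take $\nu$ to be a point mass. For the second, suppose $d=d(H,H+\delta)>0$, and let $p\in\mathcal P_H$ and $p'\in\mathcal P_{H+\delta}$ attain this distance. Put $\psi_0=(p'-p)/d$ and $\psi=\psi_0-\int\psi_0\,p\,\dd\mu$. Then $\|\psi\|_{L^1(\mu)}\le C$. By convexity, $u=P\psi$ satisfies
\[
u(z_H(s))\le0,\qquad u(z_{H+\delta}(s))\ge d,\qquad s\in\Lambda_K.
\]
Let $L\subset\C_+$ be a compact neighbourhood of $z_H(\Lambda_K)$, and $G=\sup_L|u|$. Interior gradient estimates give $u(z_{H+\delta}(s))-u(z_H(s))\le C\delta G$ for small $\delta$. Consequently
\[
d\le C\delta G,\qquad\sup_{s\in\Lambda_K}|u(z_H(s))|\le C\delta G.
\]
Theorem~\ref{thm:complete} gives $G\le C(\delta G)^\vartheta$. Hence $G\le C\delta^{\vartheta/(1-\vartheta)}$, and the claim follows.
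\end{proof}

We now construct partitions on which the data carry almost no information beyond independent increment ratios.

\begin{lemma}\label{lem:reduction}
Let $\kappa\le1/2$. There is $c_0=c_0(J,K)>0$ such that, if $H,H'\in J$ and $d(H,H')\le c_0n^{-1/2}$, then $\mathcal R_n(J,K,\kappa)\ge|H-H'|/4$.
\end{lemma}

\begin{proof}
Let $\nu,\nu'$ be mixing measures attaining $d(H,H')$, and $Q,Q'$ the corresponding laws on $\R$. Put $k=\lceil(n+1)/2\rceil$ and fix $M,\ell>1$. Under the first hypothesis, draw $S_j\sim\nu$ and $V_j$ uniform on $[0,\ell]$, for $j\le k$, independently of each other and of $B^H$. Set
\[
\tau_{2j-1}=S_j\,(M^je^{V_j})^{1/H},\qquad\tau_{2j}=(1-S_j)\,(M^je^{V_j})^{1/H}.
\]
Under the second hypothesis use $(H',\nu')$ instead. In both cases $s_i\in\Lambda_K$ for every odd $i$, so the first $n+1$ gaps satisfy $N_K(\bt)\ge n/2$. The observations are a fixed function of the vectors $Y_j=M^{-j}(\Delta_{2j-1},\Delta_{2j})$.

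Given all $S_j$ and $V_j$, these vectors are jointly Gaussian, and $Y_j$ has the law of $e^{V_j}(B^H_{S_j},B^H_1-B^H_{S_j})$. The correlation of increments over non-overlapping intervals of given lengths is largest in modulus when the intervals are adjacent. By \eqref{eq:adjacent}, all correlations between different $Y_j$ therefore tend to zero as $M\to\infty$. The limiting covariance matrix is nonsingular. By Scheff\'e's lemma and dominated convergence, the law of $(Y_j)_{j\le k}$ converges in total variation to that of $k$ independent copies of
\[
Y=e^V(B^H_S,B^H_1-B^H_S),
\]
where $(S,V)$ is a copy of $(S_1,V_1)$ independent of $B^H$.

The vector $Y$ is a fixed function of $(R,\sgn B^H_1,V+\log|B^H_1|)$, where $R=B^H_S/B^H_1$ has law $Q$. The total variation distance between this triple and $(R,\sgn B^H_1,V)$ is at most $\ell^{-1}\E\big|\log|B^H_1|\big|$. The coordinates of the latter triple are independent, by the symmetry $B^H\mapsto-B^H$. Only the law of the first coordinate depends on the hypothesis.

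Taking $\ell$ large and then $M$ large, we can make the total variation distance between the two laws of the observations at most
\[
\tfrac14+\|Q^{\otimes k}-Q'^{\otimes k}\|_{\mathrm{TV}}.
\]
The densities in $\mathcal P_H$ are bounded below, so $\mathrm{KL}(Q'\|Q)\le\chi^2(Q'\|Q)\le Cd(H,H')^2$. By Pinsker's inequality, the last term is at most $1/4$ if $c_0$ is small. For any estimator, the sum of the two Bayes risks is at least $|H-H'|$ times one minus the total variation distance. One of them is therefore at least $|H-H'|/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bounds, apply Lemmas~\ref{lem:mixtures} and~\ref{lem:reduction} with $H=h_-$ and $H'=h_-+\delta$. Take $\delta=cn^{-1/2}$ in case (1) and $\delta=cn^{-(1-\vartheta)/2}$ in case (2), with $c$ small. This proves (2) with $\varepsilon=\vartheta/2$.
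\end{proof}

\begin{remark}[A condition on the partition is necessary]\label{rem:necessary}
Take $\tau_i=M^{i/H}$. As in the proof of Lemma~\ref{lem:reduction}, the law of $(M^{-i}\Delta_i)_{i\le n+1}$ converges in total variation to the standard Gaussian law as $M\to\infty$, for every $H$. Thus no estimator is consistent uniformly over all partitions.
\end{remark}

\section{Approximate estimating equations}\label{sec:approx}
The partitions in Lemma~\ref{lem:reduction} consist of isolated comparable pairs. When comparable gaps form long runs, a short increment can be compared with a much longer one. This gives access to the part of $\Gamma_h$ near $0$, where a local reflection exists for every $h$. In this section $J\subset(0,3/4)$, and constants depend only on $J$.

\begin{lemma}\label{lem:approx}
For $h\in J$ and all sufficiently large $\lambda$, there is a Borel function $\psi_{h,\lambda}:\R\to[-1,1]$ such that, for all $H\in J$ and $s\in(0,1)$,
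\[
\sgn(H-h)\,P\psi_{h,\lambda}(z_H(s))\ge c\,s^2|H-h|\,\mathbf 1_{\{s^H\le\lambda^{-2}\}}-C\exp(-c\lambda^{2/5}).
\]
\end{lemma}

\begin{proof}
Put $p=1/h>4/3$. For $0<|z|<2r$ and $|\arg(-iz)|<\pi$, consider the equation
\[
(1-z)(1+z\omega)=\Xi,\qquad\Xi=\big(1-(-iz)^p\omega^{p/2}\big)^{2/p}.
\]
It can be written $\omega=(1+(\Xi-1)/z)/(1-z)$, and the right side is $1+O(|z|^{1/3})$ uniformly on $|\omega-1|\le1/2$. For small $r$, Rouch\'e's theorem gives a unique solution $\omega(z)$ in this disc. It is holomorphic, and $\omega(z)=1+O(|z|^{1/3})$. Define
\[
y(z)=(-iz)^{1/2}\omega(z)^{1/4},\qquad y(0)=0.
\]
After decreasing $r$, on the closed upper half-disc of radius $r$ we have $|\arg y|\le\pi/3$ and $|y|\asymp|z|^{1/2}$. By Cauchy's estimates, the derivative of $\arg y$ with respect to $\arg z$ is at least $1/4$ there.

Let $z=z_H(s)$ with $|z|\le r$. Since $2\Re z=1+s^{2H}-(1-s)^{2H}=O(|z|^{4/3})$, we have $\arg(-iz)=O(|z|^{1/3})$, and hence
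\begin{equation}\label{eq:y-upper}
|\Im y(z)|\le C|z|^{5/6}.
\end{equation}
If $H=h$, then $-\bar z/z$ is close to $1$ and solves the equation for $\omega$. Thus $y=|z|^{1/2}$ is real on $\Gamma_h$. On each half-circle centred at $0$, the function $\Phi_h$ increases with $\arg z$ and has a bounded derivative. So $\arg y$ has the sign of $\Phi_h-1$, and $|\arg y|\ge c|\Phi_h-1|$. By \eqref{eq:Phi},
\[
|\Phi_h(z)-1|\ge|(1-s)^{H/h}-(1-s)|\ge cs|H-h|.
\]
Since $|z|^{1/2}\ge s$, we obtain
\begin{equation}\label{eq:y-lower}
-\sgn(H-h)\Im y(z)\ge c\,s^2|H-h|.
\end{equation}

Let $\Psi=e^{-\lambda y}$ and $\psi_{h,\lambda}=\mathbf 1_{[-r,r]}\Im\Psi$. Given $z\in\C_+$, choose $r'\in\{r/2,r\}$ with $\big||z|-r'\big|\ge r/4$, and integrate
\[
\frac{\Psi(\zeta)}{2\pi i}\Big(\frac1{\zeta-z}-\frac1{\zeta-\bar z}\Big)
\]
around the upper half-disc of radius $r'$. On the real axis the integrand is $\Psi P_z$. Since $|\Psi(\zeta)|\le e^{-c\lambda}$ for $r/2\le|\zeta|\le r$, Cauchy's formula gives, uniformly in $z$,
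\[
P\psi_{h,\lambda}(z)=\mathbf 1_{\{|z|<r\}}\,e^{-\lambda\Re y(z)}\sin\big(-\lambda\Im y(z)\big)+O(e^{-c\lambda}).
\]
Now take $z=z_H(s)$ with $|z|<r$. If $\lambda|\Im y|>\pi/2$, then $|z|\ge c\lambda^{-6/5}$ by \eqref{eq:y-upper}, and the main term has modulus at most $\exp(-c\lambda^{2/5})$. Otherwise it has the sign of $H-h$, by \eqref{eq:y-lower}. If $|z|\le\lambda^{-2}$, we are in the second case for large $\lambda$, and $\lambda\Re y\le C$. Then \eqref{eq:y-lower} gives the stated lower bound.
\end{proof}

Put $\lambda_n=(\log n)^3$ and $\ell_n=\lceil\lambda_n^{2/h_-}\rceil$. Let $\widetilde H_n$ be the estimator associated with
\[
\widetilde T(h)=\sum_{k=2}^{\ell_n}\ \sum_{i=0}^{n+1-k}\left[\psi_{h,\lambda_n}\Big(\frac{\Delta_{i+1}}{X_{i+k}-X_i}\Big)+\psi_{h,\lambda_n}\Big(\frac{\Delta_{i+k}}{X_{i+k}-X_i}\Big)\right].
\]
Divide the gaps into consecutive blocks of $2\ell_n$, discarding any remainder. Call a block \emph{$K$-regular} if all ratios of adjacent gaps within it lie in $[K^{-1},K]$.

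\begin{theorem}[Nearly parametric rate]\label{thm:runs}
There are $C$ and $n_0$, depending only on $J$, with the following property. If $n\ge n_0$, $K\ge1$, $H\in J$, and at least half of the blocks are $K$-regular, then
\[
\E|\widetilde H_n-H|\le CK^2\ell_n^5\,n^{-1/2}.
\]
\end{theorem}

\begin{proof}
Write $\ell=\ell_n$. In a $K$-regular block, the shortest gap has at least $\ell$ further gaps of the block on one side. Let $\sigma_k$ be its length divided by the total length of the $k$ consecutive gaps that start with it and extend to that side. Then $\sigma_1=1$, $\sigma_{k+1}\ge\sigma_k/(1+K)$ and $\sigma_\ell\le1/\ell$. So for some $2\le k\le\ell$,
\[
\frac1{(1+K)\ell}\le\sigma_k\le\frac1\ell,\qquad\text{and hence}\quad\sigma_k^H\le\lambda_n^{-2}.
\]
There are at least $cn/\ell$ regular blocks, and $\widetilde T(h)$ has at most $2n\ell$ terms. Lemmas~\ref{lem:cauchy} and~\ref{lem:approx} give
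\[
\sgn(H-h)\,\E\widetilde T(h)\ge\frac{cn}{K^2\ell^3}|H-h|-Cn\ell\exp\big(-c(\log n)^{6/5}\big).
\]
The last term is bounded.

Group the terms of $\widetilde T(h)$ according to $k$, the residue of $i$ modulo $k$, and the choice of numerator. There are at most $2\ell^2$ groups. Within one group, the terms are bounded even functions of disjoint pairs of adjacent increments along a subpartition. Lemma~\ref{lem:variance} and the triangle inequality give $(\Var\widetilde T(h))^{1/2}\le C\ell^2\sqrt n$. Apply Lemma~\ref{lem:root}.
\end{proof}

\section{Fractional Brownian motion in multifractal time}\label{sec:multifractal}
Our error bounds are uniform in the partition, so they can be applied conditionally on an independent clock.

\begin{corollary}[Random clocks]\label{cor:random}
Let $H\in J\subset(0,3/4)$. For each $n$, let $\bt^n$ be a random partition independent of $B^H$, with gaps $\tau^n_i$.
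\begin{enumerate}
\item If $h_-\ge1/4$ and the variables $\log(\tau^n_{i+1}/\tau^n_i)$, $1\le i\le n<\infty$, form a tight family, then $\sqrt n\,(\widehat H_n-H)$ is tight.
\item If $\sup_{n,i}\E\big[(\tau^n_{i+1}/\tau^n_i)^q+(\tau^n_i/\tau^n_{i+1})^q\big]<\infty$ for some $q>0$, then $\sqrt n\,(\log n)^{-C}(\widetilde H_n-H)$ is tight for some $C=C(J,q)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (1), Markov's inequality shows that the probability of $N_K(\bt^n)<n/2$ tends to zero as $K\to\infty$, uniformly in $n$. Apply Theorem~\ref{thm:upper} conditionally on $\bt^n$.

In case (2), take $K=\ell_n^{2/q}$. A given block fails to be $K$-regular with probability at most $C\ell_nK^{-q}=C/\ell_n$. So at least half of the blocks are $K$-regular with probability tending to one. Apply Theorem~\ref{thm:runs} conditionally on $\bt^n$.
\end{proof}

\begin{example}[Multifractal trading time]
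Let $M$ be a nondegenerate multifractal random measure of Bacry and Muzy \cite{BM03} with integral scale $1$, which charges every interval and is independent of $B^H$. Observe $B^H(M[0,t])$ at the times $t=i/(n+1)$. The measure is stationary and exactly scale-invariant: for $0<r\le1$, the process $(M[0,rt])_{t\le1}$ has the law of $(M[0,t])_{t\le1}$ multiplied by an independent positive factor. Therefore
\[
\frac{\tau^n_{i+1}}{\tau^n_i}\ \overset{\mathrm{law}}=\ \frac{M[1/2,1]}{M[0,1/2]}\qquad\text{for all }n\text{ and }i.
\]
Part (1) gives the rate $n^{-1/2}$ for $1/4\le H<3/4$, with no restriction on the intermittency. In the lognormal case, $M[0,1/2]$ has finite mean and finite negative moments of all orders \cite{RV14}. By the Cauchy--Schwarz inequality, part (2) then holds with $q=1/2$, and covers every $H<3/4$.
\end{example}

\begin{example}[Heavy-tailed sampling]
Part (1) applies whenever the gaps form a stationary sequence of positive random variables. It requires no moment, mixing or ergodicity assumption. This includes renewal sampling with infinite mean and fBM subordinated to an independent stable subordinator.
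\end{example}

\section{Discussion}
For $1/4\le H<3/4$, losing the sampling times costs only a constant factor in the estimation of $H$, provided a fixed fraction of adjacent gaps are comparable. For $H<1/4$, under the same assumption, it costs at least a power of $n$. The lower bound uses partitions with large jumps in scale between comparable pairs, and Example~\ref{ex:balanced} and Theorem~\ref{thm:runs} show that some irregularity of this kind is needed.

Several questions are left open. We have not identified the exact minimax exponent below $1/4$. For $H\ge3/4$ the estimating equation remains exactly unbiased, but long memory slows the bound of Theorem~\ref{thm:upper}, and we do not know whether that bound is optimal. We have not studied limit laws or efficiency. Finally, unlike the pathwise theorem of \cite{CD26}, our results rest on a Gaussian model and on a clock independent of the signal.

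\end{document}
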